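# A Short Consistency Proof for MNAR-$k$-means, with a Correction for Zero Entries of the True Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

MNAR-$k$-means (Guan, 2026a) clusters incomplete data in which entries of small magnitude are the most likely to be missing. Its main theorem states that the estimated centers converge to the true centers of a Gaussian mixture as the noise vanishes. In this paper, we derive this convergence from one application of the triangle inequality, without any uniform law of large numbers. When no true center has a zero entry, the proof takes a few lines, needs weaker assumptions and gives a rate. When zero entries are present, we show by a counterexample that the convergence can fail. A short continuation of the same argument restores it when the centers are also well separated relative to the scale of missingness.

## 1 Introduction

A standard way to run $k$-means on incomplete data is to drop the missing positions from the loss. This gives the $k$-POD clustering of Chi et al. (2016). Terada and Guan (2024) show that its large-sample limit generally differs from that of $k$-means, even for data missing completely at random.

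For data missing not at random (MNAR), Guan (2026a) considers the mechanism that hides a value $x$ with probability $\exp(-\lambda^*x^2)$, which Pierson and Yau (2015) used for single-cell data. The resulting method, MNAR-$k$-means, adds a penalty on the imputed values to the $k$-POD loss. The main result of that paper, Theorem 3.2, states that the method recovers the true centers when the noise variance satisfies $\sigma^2\log n\to0$. The proof combines Rademacher complexity, a VC bound, Dudley's integral, Talagrand's inequality, conditional Gaussian moments, Bernstein's inequality and a gradient calculation.

Our aim is to replace this proof by a direct comparison of the estimator's loss with the loss of the true centers. Such comparisons are well known for complete data; see Lemma 5.3 of Lei and Rinaldo (2015). The closest earlier work is Guan (2026b, Section 3.3), which bounds the error of $k$-POD through the largest within-cluster radius and the number of complete cases. We adapt this idea by writing the penalized loss as a weighted squared distance, and we use the average noise in place of the largest.

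However, the statement itself needs a correction. As a toy example, take $\lambda^*=1$ and the centers $(0.01,0)$, $(0.02,0.01)$ and $(1,1)$. They differ in every coordinate, as the theorem requires. Yet for all small $\sigma$, moving the first center to $(0.01,1)$ lowers the expected loss. Our contributions are the following.

- We give a short proof of the theorem for centers without zero entries, under weaker assumptions and with a rate.
- We extend the proof to arbitrary zero entries under one additional separation condition.
- We prove that this condition cannot be omitted.

Section 2 introduces the setting and the basic inequality. Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendices A–C.

## 2 Methodology

### 2.1 Notations and preliminaries

Let $(x_i,r_i)\in\mathbb R^p\times\{0,1\}^p$, $i=1,\dots,n$, be i.i.d., where $r_{ij}=1$ means that $x_{ij}$ is observed. Write $\|\cdot\|$ for the Euclidean norm. For $\lambda\ge0$ and a matrix $M$ with rows $\mu_1,\dots,\mu_k$, the loss of MNAR-$k$-means is

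$$
\widehat L(M)=\frac1n\sum_{i=1}^n\min_{t}h_i(\mu_t),\qquad
h_i(\mu)=\sum_{j=1}^p\big\{r_{ij}(x_{ij}-\mu_j)^2+\lambda(1-r_{ij})\mu_j^2\big\}.
$$

Put $L(M)=\mathbb E\widehat L(M)$. For a closed set $\mathcal X\subset\mathbb R^p$ and $B>0$, let

$$
\mathcal M=\{M:\mu_t\in\mathcal X,\ \|\mu_t\|\le B\text{ for all }t\}.
$$

The estimator $\widehat M$ is any measurable minimizer of $\widehat L$ over $\mathcal M$. The loss ignores the order of the rows, so uniqueness is always meant up to relabeling, and we measure errors by

$$
D(M,M')=\min_{\pi}\max_l\|\mu_{\pi(l)}-\mu_l'\|,
$$

where $\pi$ ranges over permutations.

The model of Guan (2026a) is as follows. We write $\Theta$ for the matrix of true centers, denoted there by $M^{**}$.

**Assumption 1 (Missingness).** Given the fully observed data, the $r_{ij}$ are independent, and $r_{ij}=0$ with probability $\exp(-\lambda^*x_{ij}^2)$. The constant $\lambda^*>0$ is fixed. (If $\lambda^*=0$, nothing is observed.)

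**Assumption 2 (Mixture).** We have $x_i=\theta_{z_i}+e_i$, where $z_i$ is uniform on $\{1,\dots,k\}$ and $e_i\sim\mathcal N(0,\sigma^2I_p)$ is independent of $z_i$. The matrix $\Theta\in\mathcal M$ with rows $\theta_1,\dots,\theta_k$ is fixed, while $\sigma>0$ depends on $n$.

Finally, let $\Delta=\min_j\min_{l\ne l'}|\theta_{lj}-\theta_{l'j}|$, with $\Delta=\infty$ if $k=1$.

### 2.2 Why the original statement needs a correction

Theorem 3.2 of Guan (2026a) asserts that $\widehat M\to\Theta$ in probability when

$$
\Delta>0,\qquad \lambda=1-\frac1{2\sigma^2\lambda^*+1},\qquad \sigma^2\log n\to0. \tag{1}
$$

It also makes three auxiliary assumptions:

- the data lie in a compact $\mathcal X$;
- $\Theta$ uniquely minimizes the population $k$-means loss $\mathbb E\min_t\|x_1-\mu_t\|^2$ over $\mathcal M$;
- the minimizers of $\widehat L$ and $L$ are unique.

Read literally, Gaussian data in a compact set force $\sigma=0$. Then $\lambda=0$ and $\widehat L(\Theta)=0$, so uniqueness gives $\widehat M=\Theta$ at once. The intended case is $\sigma>0$. It requires either that $\mathcal X$ restrict only the centers, as in our setting, or that the noise be truncated. Under (1), for every fixed $c>0$,

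$$
\Pr\Big(\max_{i,j}|e_{ij}|>c\Big)\le 2np\exp\{-c^2/(2\sigma^2)\}\to0. \tag{2}
$$

Truncation at a fixed level therefore has no effect on convergence in probability, and our results cover both readings.

The substantive difficulty comes from zero entries. If $\theta_{lj}=0$, cluster $l$ reveals coordinate $j$ with probability only $O(\sigma^2)$. Since $\lambda=O(\sigma^2)$ too, moving that entry a fixed distance costs only $O(\sigma^2)$. The moved center may attract incomplete points from another cluster and lower their penalty by a larger amount of the same order. The original proof argues that the true labels and the true centers are each optimal given the other, which does not exclude such a move.

### 2.3 Proposed argument

Let $y_i=(r_{ij}x_{ij})_j$ be the $i$-th point with zeros in its missing positions, and define the seminorm

$$
\|v\|_i^2=\sum_{j=1}^p\{r_{ij}+\lambda(1-r_{ij})\}v_j^2 .
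$$

Then $h_i(\mu)=\|y_i-\mu\|_i^2$. Let $t_i$ minimize $h_i(\hat\mu_t)$ over $t$, and put $H=n^{-1}\sum_i h_i(\theta_{z_i})$. Since $\widehat L(\widehat M)\le\widehat L(\Theta)\le H$, the triangle inequality through $y_i$ gives

$$
\frac1n\sum_{i=1}^n\|\hat\mu_{t_i}-\theta_{z_i}\|_i^2\;\le\;2\widehat L(\widehat M)+2H\;\le\;4H\;=\;O_P(\sigma^2+\lambda). \tag{3}
$$

The last step is Markov's inequality, because $\mathbb EH\le p\sigma^2+\lambda B^2$.

For a fully observed point, $\|\cdot\|_i$ is the Euclidean norm. Hence (3) places an estimated center near every true center whose cluster contains a positive fraction of complete cases.

## 3 Theoretical analysis

For completeness, we begin with the other theorem of Guan (2026a), which concerns a fixed distribution. Its proof is the classical finite-net argument (Pollard, 1981; Terada and Guan, 2024). Nothing else in this paper depends on it.

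**Theorem 3.1.** *Fix $\lambda$ and the law of $(x_1,r_1)$. Suppose that $\mathcal X$ is compact, that $x_1\in\mathcal X$, and that $L$ has a unique minimizer $M^*$ in $\mathcal M$. Then $D(\widehat M,M^*)\to0$ in probability.*

The main result is the convergence to the true centers.

**Theorem 3.2.** *Under Assumptions 1–2 and condition (1), $D(\widehat M,\Theta)\to0$ in probability in each of the following cases:*

*(i) no entry of $\Theta$ is zero;*

*(ii) $\lambda^*\Delta^2\ge16kp$.*

*In case (i), condition (1) can be weakened to the requirements that the rows of $\Theta$ are distinct, $\sigma\to0$ and $\lambda\to0$. Moreover, in that case $D(\widehat M,\Theta)=O_P(\sigma+\sqrt\lambda)$.*

None of the three auxiliary assumptions is needed. Case (i) covers almost every $\Theta$ for every $\lambda^*>0$, including the centers in the consistency experiment of Guan (2026a). Case (ii) covers every $\Theta$ allowed by (1) once $\lambda^*$ is large enough.

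With $\lambda$ as in (1), the rate in case (i) is $O_P(\sigma)$. That case also allows $\lambda=0$, so $k$-POD is consistent in the same limit. The particular value of $\lambda$ in (1) may reduce bias, but consistency in case (i) does not rely on it.

Our last result shows that the alternative "(i) or (ii)" cannot be deleted, even if the auxiliary assumptions are restored.

**Theorem 3.3.** *Let $k=3$, $p=2$, $\lambda^*=1$, $B\ge2$, $a=1/100$ and*

$$
\theta_1=(a,0),\qquad\theta_2=(2a,a),\qquad\theta_3=(1,1).
$$

*Let $\mathcal X$ be $\mathbb R^2$, $[-2,2]^2$ or $\mathcal X_0=\{\theta_1,\theta_2,\theta_3,(a,1)\}$. Under Assumptions 1–2 and condition (1),*

$$
\liminf_{n\to\infty}\Pr\big(D(\widehat M,\Theta)>a/10\big)\ge0.99 .
$$

*Moreover, the following hold.*

*(a) The bound remains true for $\mathcal X=[-2,2]^2$ when each $e_{ij}$ is conditioned on $|e_{ij}|\le a/10$. The data then lie in $\mathcal X$, and $\Theta$ uniquely minimizes the population $k$-means loss for small $\sigma$.*

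*(b) For $\mathcal X=\mathcal X_0$, Gaussian noise and small $\sigma$, the matrix $\Theta$ uniquely minimizes the population $k$-means loss. The unique minimizer of $L$ is the matrix $\Theta'$ with rows $(a,1),\theta_2,\theta_3$. It is also the unique minimizer of $\widehat L$ with probability at least $0.99-o(1)$.*

## 4 Conclusion and discussions

We obtained the consistency of MNAR-$k$-means from inequality (3). Without zero entries, it suffices to apply this inequality to the complete cases. With zero entries, the penalty has to locate coordinates that are almost never observed. It does so for well-separated centers, but not in general.

Two limitations remain. First, we do not claim that the threshold $16kp$ is sharp. Theorem 3.3 shows that failure occurs below it, but we do not classify all configurations with zero entries in that range. Second, like the original theorem, our results concern global minimizers, which alternating minimization need not find.

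## A Proof of Theorem 3.1

The data and the centers are bounded, so all $h_i$ are $K$-Lipschitz on $\{\|\mu\|\le B\}$ for one nonrandom $K$. Hence $\widehat L$ and $L$ are $K$-Lipschitz with respect to $D$. The law of large numbers on a finite $\eta$-net of $\mathcal M$ gives $\sup_{\mathcal M}|\widehat L-L|\le2K\eta+o_P(1)$ for every $\eta>0$. Therefore

$$
L(\widehat M)-L(M^*)\le2\sup_{\mathcal M}|\widehat L-L|=o_P(1).
$$

For any $\epsilon>0$, the continuous function $L-L(M^*)$ is positive on the compact set $\{M\in\mathcal M:D(M,M^*)\ge\epsilon\}$, so it is bounded away from zero there. Thus $\widehat M$ lies in this set with probability tending to zero. ∎

## B Proof of Theorem 3.2

Below, "w.h.p." means with probability tending to one. Every sample average whose limit we take has i.i.d. terms with bounded variance. By Chebyshev's inequality it differs from its mean by $o_P(1)$, and the limit of the mean as $\sigma\to0$ follows by dominated convergence. Put $d_l=\min_t\|\hat\mu_t-\theta_l\|$.

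**Case (i).** Let $N_l$ count the fully observed points with $z_i=l$. Then

$$
\frac{N_l}{n}\xrightarrow{P}\frac1k\prod_{j=1}^p\big\{1-\exp(-\lambda^*\theta_{lj}^2)\big\}>0 .
$$

Keeping only these points in (3) gives $d_l^2\le4Hn/N_l=O_P(\sigma^2+\lambda)$. So w.h.p. every $d_l$ is less than half the smallest distance between true centers. Different true centers then have different nearest rows of $\widehat M$, and

$$
D(\widehat M,\Theta)=\max_ld_l=O_P(\sigma+\sqrt\lambda). \qquad∎
$$

**Case (ii).** By (1), $\lambda/\sigma^2\to2\lambda^*$. Also $\lambda\le1$, so $\|v\|_i^2\ge\lambda\|v\|^2$ for every $i$.

First, we show that after relabeling, w.h.p.

$$
t_i=z_i\quad\text{whenever }r_i\ne0. \tag{4}
$$

This is trivial for $k=1$, so let $k\ge2$. Since $s\exp(-s)<0.4$ for $s\ge0$,

$$
\frac H\lambda\le\frac1{n\lambda}\sum_i\|e_i\|^2+\frac1n\sum_{i,j}(1-r_{ij})\theta_{z_ij}^2
\xrightarrow{P}\frac p{2\lambda^*}+\frac1k\sum_{l,j}\theta_{lj}^2\exp(-\lambda^*\theta_{lj}^2)<\frac{0.9\,p}{\lambda^*}.
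$$

Each label has limiting frequency $1/k$. Hence (3) gives $d_l^2\le3.6\,kp/\lambda^*<(0.48\Delta)^2$ w.h.p. As in case (i), we can relabel so that each $v_l=\hat\mu_l-\theta_l$ satisfies $\|v_l\|\le0.48\Delta$.

By (2), w.h.p. all $|e_{ij}|\le0.01\Delta$. Each $x_{ij}$ is then within $0.49\Delta$ of $\hat\mu_{z_ij}$ and at least $0.51\Delta$ from $\hat\mu_{tj}$ for $t\ne z_i$. The penalty in $h_i$ is at most $\lambda B^2\to0$, so (4) follows. From now on we work on this event.

If $\theta_{lj}\neq0$, the points with $z_i=l$ and $r_{ij}=1$ have a positive limiting frequency. Thus (3) and (4) give

$$
v_{lj}=O_P(\sigma)\quad\text{whenever }\theta_{lj}\ne0. \tag{5}
$$

Second, we compare $\widehat M$ with $\Theta$ under the assignment $(t_i)$. Put $C_{lj}=n^{-1}\sum_{i:z_i=l}r_{ij}e_{ij}$. We have

$$
\frac1n\sum_ih_i(\hat\mu_{t_i})=\widehat L(\widehat M)\le\widehat L(\Theta)\le\frac1n\sum_ih_i(\theta_{t_i}).
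$$

Expanding the squares and using (4) yields

$$
\frac1n\sum_i\|v_{t_i}\|_i^2\le2\sum_{l,j}v_{lj}C_{lj}-\frac{2\lambda}n\sum_{i,j}(1-r_{ij})\theta_{t_ij}v_{t_ij}. \tag{6}
$$

The right side is $o_P(\sigma^2)$, for the following reasons.

- The last term is $O_P(\lambda\sigma)$ by (5).
- If $\theta_{lj}\ne0$, then $v_{lj}=O_P(\sigma)$ and $C_{lj}=o_P(\sigma)$. Indeed, with $\xi\sim\mathcal N(0,1)$, the average $C_{lj}/\sigma$ has mean $k^{-1}\mathbb E\big[\xi\{1-\exp(-\lambda^*(\theta_{lj}+\sigma\xi)^2)\}\big]\to0$.
- If $\theta_{lj}=0$, then $|v_{lj}|\le B$ and $\mathbb E|C_{lj}|\le\lambda^*\mathbb E|e_{1j}|^3=O(\sigma^3)$, because $1-\exp(-s)\le s$.

Dividing (6) by $\lambda$ gives $n^{-1}\sum_i\|v_{t_i}\|^2=o_P(1)$.

Finally, w.h.p. each row $l$ is assigned a fraction of the sample that is bounded away from zero. For $\theta_l\ne0$, this follows from (4). For $\theta_l=0$, the row $\hat\mu_l$ is the shortest, since its norm is at most $0.48\Delta$ and any other row has norm at least $0.52\Delta$. It therefore receives all points with $r_i=0$, and hence all of cluster $l$. We conclude that $v_l=o_P(1)$ for every $l$. ∎

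## C Proof of Theorem 3.3

By (2), we may work on the event $\mathcal E$ that all $|e_{ij}|\le a/10$. Let $M\in\mathcal M$ be any matrix with $\|\mu_l-\theta_l\|\le a/10$ for $l=1,2,3$. Each $x_{ij}$ is within $0.2a$ of $\mu_{z_ij}$ and at least $0.8a$ from the other $\mu_{tj}$. So for small $\lambda$, every point with $r_i\ne0$ is assigned to row $z_i$ under $M$.

Define $M'$ by replacing the first row of $M$ with $(\mu_{11},\mu_{32})$. Then $M'\in\mathcal M$ for each of the three choices of $\mathcal X$. We bound the change in each point's loss by choosing a row of $M'$ for it.

| Points | Row of $M'$ | Upper bound on the change | Fraction of the sample |
|---|---|---|---|
| $z_i=3,\ r_i=(0,1)$ | $1$ | $\lambda(\mu_{11}^2-\mu_{31}^2)\le-0.99\lambda$ | at least $0.075$ |
| $z_i=1,\ r_i=(1,0)$ | $1$ | $\lambda\mu_{32}^2\le2\lambda$ | at most $a^2$ |
| $z_i=1,\ r_{i2}=1$ | $2$ | $2(1.2a)^2\le3a^2$ | at most $100\lambda$ |
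| $r_i=(0,0)$ | $2$ | $\lambda(\mu_{21}^2+\mu_{22}^2)\le6a^2\lambda$ | at most $1$ |
| all others | $z_i$ | $0$ | at most $1$ |

The first two fractions converge in probability to $e^{-1}(1-e^{-1})/3>0.077$ and $(1-e^{-a^2})/3<a^2$, so their bounds hold w.h.p. The third fraction has mean at most $\sigma^2/3\le\lambda$ for small $\sigma$. By Markov's inequality, its bound holds with probability at least $0.99$.

None of these events depends on $M$. Thus, with probability at least $0.99-o(1)$, every such $M$ satisfies

$$
\widehat L(M')-\widehat L(M)\le(-0.074+308a^2)\lambda<-0.04\lambda. \tag{7}
$$

On this event no minimizer is within $a/10$ of $\Theta$, which proves the first claim.

**Part (a).** The truncated sample is the Gaussian sample conditioned on $\mathcal E$. Since $\Pr(\mathcal E)\to1$, the bound persists.

Let $M$ minimize the population $k$-means loss. By comparison with $\Theta$, its loss is at most $\mathbb E\|e_1\|^2\le2\sigma^2$. The triangle inequality then gives $\frac13\sum_l\min_t\|\mu_t-\theta_l\|^2\le8\sigma^2$. For small $\sigma$, we can therefore relabel so that all $\|\mu_l-\theta_l\|\le a/10$. Every point is then nearest to its own row, so the loss of $M$ equals

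$$
\mathbb E\|e_1\|^2+\frac13\sum_l\|\mu_l-\theta_l\|^2 .
$$

This forces $M=\Theta$.

**Part (b).** The set $\mathcal M$ is finite. As $\sigma\to0$, the population $k$-means loss tends to $\frac13\sum_l\min_t\|\theta_l-\mu_t\|^2$, which vanishes only at $\Theta$. Hence $\Theta$ is its unique minimizer for small $\sigma$.

Likewise, $L(M)$ converges to its value at $\sigma=\lambda=0$, and so does $\widehat L(M)$ in probability. That value is zero exactly when $M$ contains $\theta_2$, $\theta_3$ and a row with first entry $a$. So only $\Theta$ and $\Theta'$ can minimize $L$ for small $\sigma$, and w.h.p. the same holds for $\widehat L$.

For $\widehat L$, inequality (7) with $M=\Theta$ selects $\Theta'$. For $L$, take expectations in the table. Points with $\max_j|e_{ij}|>a/10$ contribute $o(\sigma^2)$ by the Gaussian tail bound, so

$$
L(\Theta')-L(\Theta)\le-0.04\lambda+o(\sigma^2)<0
$$

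for small $\sigma$. ∎
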